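\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathbf J}
\newcommand{\hJ}{\widehat{\mathbf J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Forgetting Squares the Cost: The Exact Bias Barrier\\ in Concave Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To maximize a concave utility $f(\J^\pi)$ of several expected returns, natural policy gradient (NPG) weights the objectives by an estimate of $\nabla f(\J^\pi)$. The plug-in estimate is biased. Ganesh and Aggarwal showed that multi-level Monte Carlo (MLMC) overcomes this bias when $\nabla f$ is Lipschitz. We ask how far \emph{any} estimator can go.

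Let $t$ be the distance over which $f$ stays within $\epsilon$ of its tangent planes. Over smoothly parameterized policy classes, the worst-case number of trajectories that must be spent on the weights is $\tT(t^{-4})$ if each weight is computed from fresh returns, and $\tT(t^{-2})$ if earlier returns may be remembered. The lower bound covers randomized, sequential and time-varying estimators and all step sizes, and it holds with exact natural gradients. For a $\beta$-H\"older gradient the barrier is therefore $\tT(\epsilon^{-4/(1+\beta)})$. For max-min fairness it is $\Theta(\epsilon^{-4})$, so no debiasing or smoothing improves on the plug-in estimate. A memory of $m$ iterations lowers this to $\tT(\epsilon^{-2}+\epsilon^{-4}/m)$. For smooth utilities, the $\epsilon^{-4}$ rate attributed to the plug-in estimate is not intrinsic: its cost is $\Theta(\epsilon^{-3})$ in general and $O(\epsilon^{-2})$ for tabular softmax policies.
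\end{abstract}

\section{Introduction}

A scheduler that serves several users has one expected return for each of them. A standard way to rank policies in such problems is to apply a concave utility $f$ to the vector $\J^\pi\in\R^M$ of returns. Many of these utilities are not smooth. The basic example is max-min fairness,
\[
f(\J^\pi)=\min_i J_i^\pi .
\]

A policy-gradient step for $f$ is a step for a linear combination of the rewards, with weights $\nabla f(\J^\pi)$. The weights must be estimated, and the gradient of $f$ at an empirical mean is a biased estimate. Bai, Agarwal and Aggarwal \cite{bai} controlled the bias with large batches and obtained sample complexity $\tO(\epsilon^{-4})$. Ganesh and Aggarwal \cite{ga} named this the \emph{bias barrier}. They reached $\tO(\epsilon^{-2})$ with an MLMC estimate when $\nabla f$ is Lipschitz, and with the plug-in estimate when $\nabla^2f$ is Lipschitz as well.

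These are all upper bounds for particular estimators. They do not show that a barrier exists, or whether a better estimator would handle max-min fairness too. The estimators do have a common form: each one draws fresh trajectories, turns their rewards into a weight vector, and discards them. This suggests the following question.
\[
\fbox{\begin{minipage}{0.88\linewidth}\centering
How many trajectories does NPG need when its weights come from the best possible estimator, and how much of that cost is caused by discarding old returns?
\end{minipage}}
\]
We answer it up to logarithms. Let $B_\epsilon$ be the batch size that locates the return vector to within the distance on which $f$ is $\epsilon$-close to affine. An estimator with memory needs about $B_\epsilon$ trajectories for the whole run. An estimator without memory needs about $B_\epsilon^2$.

\paragraph{Technical overview and novelty.}
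The lower bound cannot be a statement about bias and variance, because an estimator may be deliberately biased, have no moments, or change at every iteration. We instead build a six-dimensional reparameterization of softmax on which exact NPG can be solved for \emph{every} sequence of weights. Up to a constant, the logit of the good action is
\[
\pm\delta\sum_k\sigma_k-\Big(3+\sum_k\sigma_k^2\Big)^{1/2}.
\]
Here $\sigma_k$ is one component of the $k$-th weighted step, the sign depends on the instance, and a trajectory carries $O(\delta^2)$ information about that sign. To succeed, the estimator must push a self-normalized sum to $1/\delta$ in the right direction. We show that $n$ trajectories used without memory push it only to about $\delta\sqrt n$, which gives $n\gtrsim\delta^{-4}$. The matching upper bound uses the fact that a mean weight can be an $\epsilon$-supergradient of $f$ while its bias is much larger than $\epsilon$.

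\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A lower bound for all estimators.} Theorem~\ref{thm:lower} applies to every rule that computes the weights from observed rewards. For max-min fairness, rules without memory need $\Omega(\epsilon^{-4})$ trajectories.
\item \textbf{Matching rates for every modulus of smoothness.} MLMC with a shorter truncation than in \cite{ga} is optimal among rules without memory, and a smoothed running mean is optimal among all rules, both up to logarithms (Theorems~\ref{thm:fresh} and~\ref{thm:memory}, Corollary~\ref{cor}). For smooth $f$, the running mean reduces the trajectories spent on weights from $\tO(\epsilon^{-2})$ to $\tO(\epsilon^{-1})$. For max-min fairness we determine the whole trade-off between memory and samples.
\item \textbf{The cost of the plug-in estimate.} Second-order smoothness is unnecessary for the rate $\epsilon^{-2}$ with softmax policies, and insufficient for it with general smooth policies (Theorem~\ref{thm:plugin}).
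\end{itemize}

\subsection{Related Works}

\paragraph{Policy gradients for concave utilities.}
The closest works are \cite{bai,ga}. For smooth utilities in bilinear MDPs, Lin, Magd and Vaswani \cite{lin} prove $\tO(\epsilon^{-4})$ with fresh trajectories and $\tO(\epsilon^{-2})$ with a replay buffer; both are upper bounds. Methods that learn the weights as dual variables are known to reach $\epsilon^{-2}$ rates for averaged iterates without smoothness \cite{ad,zahavy,zl}, and we do not claim that rate as new. Our running-mean rule is a subsampled follow-the-leader method of this family.

\paragraph{Biased gradients in nested optimization.}
For convex nested problems, Hu et al.\ \cite{hu20} prove plug-in rates of $\epsilon^{-3}$ for smooth outer functions and $\epsilon^{-4}$ for Lipschitz ones. Their lower bounds concern an oracle with prescribed bias and variance. They do not constrain other estimators, and MLMC \cite{bg} does beat them in the smooth case \cite{hu21}. Our memoryless upper bounds are policy-gradient counterparts of these results. They use the observation of Devolder, Glineur and Nesterov \cite{dgn} that a gradient at a nearby point is an inexact oracle with second-order error, together with the NPG regret lemma of Agarwal et al.\ \cite{aklm}.

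\paragraph{Lower bounds.}
Recent lower bounds for policy optimization concern a single reward \cite{barua,cesani,paczolay} and do not involve estimated weights. Our proof draws on Hellinger forms of the Cram\'er--Rao inequality \cite{dsh} and on self-normalized martingales \cite{pls}. The hard instance exploits the known fact that finite natural-gradient steps depend on the parameterization \cite{song}. To our knowledge, the construction and the resulting bounds are new.

\section{Problem Setting}

Consider a finite MDP with discount $\gamma\in(0,1)$, initial distribution $\rho$ and vector reward $\mathbf r(s,a)\in[0,1]^M$. Let $d^\pi$ and $\nu^\pi$ be the normalized discounted state and state-action occupancy measures. We normalize returns as $\J^\pi=\E_{\nu^\pi}\mathbf r\in[0,1]^M$, and write $\mathbf Q^\pi$ and $\mathbf A^\pi$ for the usual unnormalized action values and advantages. The performance difference lemma (see \cite{aklm}) states that
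\begin{equation}\label{eq:pdl}
\J^{\pi'}-\J^\pi=\E_{\nu^{\pi'}}\mathbf A^\pi .
\end{equation}
The set $\mathcal K$ of all return vectors is convex and compact. Let $\pi^*$ maximize $f(\J^\pi)$ over all policies, and put $\J^*=\J^{\pi^*}$. Norms are Euclidean unless marked.

\begin{assumption}\label{as:f}
The utility $f:\R^M\to\R$ is concave and $C$-Lipschitz.
\end{assumption}

Any finite concave function can be made Lipschitz without changing it near the unit cube. We write $\partial f(x)$ for the set of supergradients and fix a measurable selection $g(x)\in\partial f(x)$. For a convex set $X$, define
\[
\varphi_X(t)=\sup\{\|p-p'\|:\ p\in\partial f(x),\ p'\in\partial f(x'),\ x,x'\in X,\ \|x-x'\|\le t\}.
\]
The \emph{linearization radius} of $f$ is
\[
t_f(\epsilon)=\sup\{t>0:\ t\,\varphi_{\R^M}(t)\le\epsilon\}.
\]
It is always at least $\epsilon/(2C)$. It is $\Omega(\epsilon^{1/(1+\beta)})$ when $\nabla f$ is $\beta$-H\"older.

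Policies are parameterized by $\theta\in\R^d$, with score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ and Fisher matrix $F(\theta)=\E_{\nu^{\pi_\theta}}\psi_\theta\psi_\theta^\top$. Let $\Omega(\theta)$ be the $d\times M$ matrix with columns $F(\theta)^\dagger\nabla_\theta J_i^{\pi_\theta}$. Then $\Omega(\theta)w$ is the NPG direction for the reward $\ip w{\mathbf r}$.

\section{Algorithm}

\subsection{Weight Rules}

\begin{algorithm}[ht]
\caption{NPG driven by a weight rule}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$}
\State The weight rule samples trajectories of $\pi_{\theta_k}$, observes their rewards, and outputs $W_k\in\R^M$
\State An NPG routine, using independent samples, returns an estimate $\widehat\Omega_k$ of $\Omega(\theta_k)$
\State $\theta_{k+1}\gets\theta_k+\widehat\Omega_kW_k$
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, the step size is absorbed into $W_k$. A \emph{weight rule} is any randomized procedure for line 2. It may depend on $f$, $\epsilon$ and $k$, and it may decide sequentially how many trajectories to draw. It observes their entire reward sequences and nothing else. It has \emph{memory $m$} if its internal state, apart from the counter $k$, is erased whenever $m$ divides $k$. It is \emph{memoryless} if $m=1$. The plug-in, jackknife and MLMC estimators are memoryless, under any schedule of step and batch sizes and for any smoothed surrogate of $f$.

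The \emph{cost} of a rule is the expected total number of trajectories that it draws. With $\J_k=\J^{\pi_{\theta_k}}$, we measure accuracy by
\[
\Gap=f(\J^*)-\E f\Big(\frac1K\sum_{k<K}\J_k\Big)
\qquad\text{and}\qquad
\Gap'=f(\J^*)-\frac1K\sum_{k<K}\E f(\J_k).
\]
The first is the error of the mixture of the iterates. The second is the criterion of \cite{ga}. Since $\Gap\le\Gap'$, lower bounds on $\Gap$ apply to both.

\subsection{Two Memoryless Rules}

A trajectory gives the \emph{return sample} $R=\mathbf r(s_T,a_T)$, where $\Pr(T=h)=(1-\gamma)\gamma^h$. It lies in $[0,1]^M$ and has mean $\J^\pi$. The mean $\hJ_B$ of $B$ samples satisfies $\E\|\hJ_B-\J^\pi\|^2\le M/B$. All of our rules output $W_k=\alpha w_k$ for a constant step size $\alpha$.

The \emph{plug-in rule} uses $w_k=g(\hJ_B)$. The \emph{MLMC rule} of \cite{ga} takes $B$ to be a power of two, draws $q\ge1$ with probability $2^{-q}$, and uses nested batches to form
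\[
w_k=g(\hJ_1)+\mathbf 1\{2^q\le B\}\,2^q\big(g(\hJ_{2^q})-g(\hJ_{2^{q-1}})\big).
\]

\subsection{A Rule with Memory}

The \emph{running-mean rule} has parameters $m$, $N$ and $t$. Let $\tilde f(x)=\E f(x+tZ/\sqrt M)$ with $Z$ standard Gaussian. At each iteration the rule draws a $\mathrm{Poisson}(N/m)$ number of return samples. It then sets $w_k=\nabla\tilde f(z_k)$, where $z_k$ is the mean of all samples drawn since the last erasure, and $z_k=0$ if there are none.

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}\label{as:score}
The score satisfies $\|\psi_\theta\|\le G_1$ and is $G_2$-Lipschitz in $\theta$. The initial policy satisfies $\E_{s\sim d^{\pi^*}}\KL(\pi^*(\cdot|s)\,\|\,\pi_{\theta_0}(\cdot|s))\le R_0$.
\end{assumption}

\begin{assumption}\label{as:npg}
At every $\theta$, the output $\widehat\Omega$ of the NPG routine satisfies
\[
\E\|\widehat\Omega w\|^2\le D^2\|w\|^2\ \text{ for all }w,
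\qquad
\big\|\E_{\nu^{\pi^*}}\big[\mathbf A^{\pi_\theta}-(\E\widehat\Omega)^\top\psi_\theta\big]\big\|\le\eapp .
\]
\end{assumption}

An instance consists of an MDP, a policy class, a starting point and an NPG routine. We call it \emph{regular} if these assumptions hold with $\eapp=0$ and with $G_1$, $G_2$, $R_0$ and $(1-\gamma)D$ bounded by a fixed, sufficiently large absolute constant.

\paragraph{Discussion of assumptions.}
These are the hypotheses of the regret analysis in \cite{aklm}, imposed on each objective. Tabular softmax with one simulated rollout per state-action pair satisfies them with $\eapp=0$. They differ from the assumptions of \cite{ga} in two ways. We bound the approximation error for each objective, where \cite{ga} bounds it only for the exact weights. We also bound the NPG direction, where \cite{ga} assumes $F(\theta)\succeq\mu I$ on all of $\R^d$.

No lower bound is possible under that last condition. For differentiable $f$ and the exact routine, it implies through \eqref{eq:pdl} that
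\[
f(\J^*)-f(\J^{\pi_\theta})\le C\eapp+G_1\|\nabla_\theta f(\J^{\pi_\theta})\|/\mu .
\]
By Ekeland's principle, the gradient tends to zero along some \emph{minimizing} sequence. Every policy in the class would then already be $C\eapp$-optimal.

\subsection{Main Theorems}

Asymptotic notation refers to $\epsilon\to0$, with $f$, $M$, $\gamma$ and the constants above fixed. The lower bound needs two nearby return vectors at which $f$ prefers opposite directions.

\begin{definition}
An \emph{$(\epsilon,t)$-reversal} of $f$ consists of points $x_+\in[\frac14,\frac34]^M$ and $x_-$ with $\|x_+-x_-\|\le t$, supergradients $g_\pm\in\partial f(x_\pm)$, and a unit vector $v$, such that $\pm\ip{g_\pm}v\ge20\epsilon/t$.
\end{definition}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $f$ satisfy Assumption~\ref{as:f} and have an $(\epsilon,t)$-reversal with $\delta:=8t/\gamma\le\frac12$. There are two regular instances, with $d=6$ and $\widehat\Omega_k=\Omega(\theta_k)$, such that any weight rule with $\Gap\le\epsilon$ and cost at most $n$ on both satisfies:
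\begin{enumerate}
\item[(i)] $n>1/(4\delta^2)$;
\item[(ii)] $n>1/(512\,m\,\delta^4)$, if the rule has memory $m$ and $192\,m\,\delta^2\log(2K)\le1$.
\end{enumerate}
\end{theorem}

For memoryless rules, the condition in (ii) allows a number of iterations exponential in $\delta^{-2}$. For the upper bounds, put
\[
\alpha(V)=\frac{\epsilon}{G_2D^2V},\qquad K(V)=\Big\lceil\frac{2G_2D^2R_0V}{\epsilon^2}\Big\rceil .
\]

\begin{theorem}[Memoryless rules]\label{thm:fresh}
Let Assumptions~\ref{as:f}--\ref{as:npg} hold, and let $t\le1$ satisfy $t\varphi_{[0,1]^M}(t)\le\epsilon$. Let $B$ be the least power of two with $B\ge M/t^2$. With $\alpha=\alpha(V)$ and $K=K(V)$, we have $\Gap'\le C\eapp+3\epsilon$ for
\begin{enumerate}
\item[(i)] the plug-in rule with $V=C^2$, at cost $O(\epsilon^{-2}t^{-2})$;
\item[(ii)] the MLMC rule with $V=2C^2+12M\epsilon^2t^{-4}\log_2B$, at cost $\tO(t^{-4}+\epsilon^{-2})$.
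\end{enumerate}
\end{theorem}

\begin{theorem}[Rules with memory]\label{thm:memory}
Let Assumptions~\ref{as:f}--\ref{as:npg} hold, let $t\varphi_{\R^M}(t)\le\epsilon$, and let $m\le K(C^2)$. Run the running-mean rule with $N=M^{3/2}(5+\log m)/t^2$, $\alpha=\alpha(C^2)$ and $K=m\lceil K(C^2)/m\rceil$. Then $\Gap\le2C\eapp+12\epsilon$, at cost $NK/m=\tO(\epsilon^{-2}t^{-2}/m)$. For $m=K(C^2)$ the cost is $\tO(t^{-2})$.
\end{theorem}

Let $n_m(f,\epsilon)$ be the least worst-case cost of a memory-$m$ rule that achieves $\Gap\le\epsilon$ on all regular instances with $K\le\epsilon^{-5}$. Any larger fixed exponent would give the same results. We write $m=\infty$ for unrestricted memory.

\begin{corollary}[Square law]\label{cor}\leavevmode
\begin{enumerate}
\item[(i)] Let $f$ be any non-affine utility satisfying Assumption~\ref{as:f}. Let $h$ range over its shifts and tilts $h(x)=f(x+a)+\ip cx$, with $a\in\R^M$ and $\|c\|\le C$. Then
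\[
\sup_hn_1(h,\epsilon)=\tT\big(t_f(\epsilon)^{-4}\big),
\qquad
\sup_hn_\infty(h,\epsilon)=\tT\big(t_f(\epsilon)^{-2}\big).
\]
\item[(ii)] For $M\ge2$ and $0<\beta\le1$, the worst-case rates for utilities with $\beta$-H\"older gradient are $n_1=\tT(\epsilon^{-4/(1+\beta)})$ and $n_\infty=\tT(\epsilon^{-2/(1+\beta)})$. One fixed monotone utility attains both.
\item[(iii)] For max-min fairness with $M\ge2$, we have $n_1=\Theta(\epsilon^{-4})$, and $n_m=\tT(\epsilon^{-2}+\epsilon^{-4}/m)$ uniformly in $m$.
\end{enumerate}
\end{corollary}

If the NPG routine uses $\tO(1)$ trajectories per call, the memoryless rates are also total sample complexities. The running-mean rule then uses a further $\tO(\epsilon^{-2})$ trajectories, as for a linear utility.

\begin{theorem}[The plug-in rule for smooth utilities]\label{thm:plugin}
Let Assumption~\ref{as:f} hold, and let $\nabla f$ be $L$-Lipschitz on $[0,1]^M$.
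\begin{enumerate}
\item[(i)] The plug-in rule achieves $\Gap'\le\epsilon$ on regular instances at cost $O(\epsilon^{-3})$. There is an $f$, analytic near $[0,1]^3$, for which every choice of $(\alpha,B,K)$ with $\Gap\le\epsilon$ on all regular instances has $KB=\Omega(\epsilon^{-3})$.
\item[(ii)] Consider tabular softmax policies with a uniform start and a simulator, and suppose that $\kappa=\|d^{\pi^*}/\rho\|_\infty/(1-\gamma)$ is finite. Take $\alpha=(1-\gamma)^2/(4LM)$, $B=\lceil LM/\epsilon\rceil$, and $O(1/\epsilon)$ rollouts per state-action pair in each iteration. Then
\[
\Gap'\le(2+4\kappa)\epsilon+\frac{\alpha^{-1}\log|\mathcal A|+2\kappa C\sqrt M}{K}.
\]
Thus $O(\epsilon^{-2})$ trajectories in total, including the rollouts, give $\Gap'=O(\epsilon)$.
\end{enumerate}
\end{theorem}

\section{Analysis of Weight Rules}

\subsection{Proof Overview}

The upper bounds combine a regret bound for the weighted rewards (Lemma~\ref{lem:regret}) with a conversion from regret to utility (Lemma~\ref{lem:super}). The lower bound combines a closed form for the NPG iterates on two instances (Lemma~\ref{lem:hard}) with an inequality that compares one run on each (Lemma~\ref{lem:two}). Appendix~\ref{app:thm} assembles the theorems.

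\subsection{From Weights to Utility}

\begin{lemma}[Regret bound, after \cite{aklm}]\label{lem:regret}
Let Assumptions~\ref{as:score} and~\ref{as:npg} hold. Suppose that, conditionally on the history before iteration $k$, we have $\|\E w_k\|\le C$ and $\E\|w_k\|^2\le V$. If $\alpha=\alpha(V)$ and $K\ge K(V)$, then
\[
\frac1K\sum_{k<K}\E\ip{w_k}{\J^*-\J_k}\le C\eapp+\epsilon .
\]
\end{lemma}

\begin{lemma}[Biased weights are approximate supergradients]\label{lem:super}
Let $X$ be convex and $t\varphi_X(t)\le\epsilon$. For $x,z\in X$ and $r=\|x-z\|/t$,
\begin{equation}\label{eq:mod}
\|g(x)-g(z)\|\le\frac\epsilon t(1+r),
\qquad
0\le f(z)+\ip{g(z)}{x-z}-f(x)\le\epsilon(r+r^2).
\end{equation}
Consequently, if $\hJ\in X$ is random and $\E\|\hJ-x\|^2\le t^2$, then for every $y$,
\begin{equation}\label{eq:super}
f(y)-f(x)\le\ip{\E g(\hJ)}{y-x}+2\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
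For the first bound, cut the segment from $x$ to $z$ into at most $1+r$ pieces of length at most $t$. By concavity, the middle term of the second bound lies between $0$ and $\ip{g(z)-g(x)}{x-z}$. Finally,
\[
f(y)\le\big[f(\hJ)+\ip{g(\hJ)}{x-\hJ}\big]+\ip{g(\hJ)}{y-x},
\]
and the bracket has mean at most $f(x)+2\epsilon$ by \eqref{eq:mod}.
\end{proof}

For a Lipschitz gradient, the bias of $g(\hJ_B)$ can be of order $B^{-1/2}$. By \eqref{eq:super}, it costs only $O(1/B)$ in utility.

\subsection{Two Instances on Which NPG Is Explicit}

Write $\varsigma(x)=1/(1+e^{-x})$.

\begin{lemma}[Hard instances]\label{lem:hard}
Under the hypotheses of Theorem~\ref{thm:lower}, there are regular instances $\mathcal M_+$ and $\mathcal M_-$, with $d=6$ and the exact NPG routine, that have the following properties.
\begin{enumerate}
\item[(i)] For all $\theta$ and $\theta'$, the relative entropy between the laws of the reward sequences of $\pi_\theta$ in $\mathcal M_+$ and of $\pi_{\theta'}$ in $\mathcal M_-$ is at most $2\delta^2$.
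\item[(ii)] For any weight rule run on $\mathcal M_\pm$, put $\sigma_k=\frac{\gamma}{8(1-\gamma)}\ip{W_k}v$ and
\begin{equation}\label{eq:logit}
\ell_k^\pm=\pm\delta\sum_{j<k}\sigma_j-\Big(3+\sum_{j<k}\sigma_j^2\Big)^{1/2}+\sqrt3,
\qquad
\bar p^\pm=\frac1K\sum_{k<K}\varsigma(-\ell_k^\pm).
\end{equation}
If $\E\bar p^\pm\ge1/16$, then $\Gap>\epsilon$ on $\mathcal M_\pm$.
\end{enumerate}
The instance $\mathcal M_+$ and its property (ii) use only $x_+$, $g_+$ and $v$ from the reversal.
\end{lemma}

\subsection{A Self-Normalized Two-Point Inequality}

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and recall that $H^2(P,P')\le\KL(P\|P')$. The next lemma makes no moment assumptions.

\begin{lemma}\label{lem:two}
Let $(a_j,b_j)$ be a sequence of at most $K$ pairs of real random variables, adapted to a filtration $(\mathcal F_j)$. Suppose that $a_j$ and $b_j$ are independent given $\mathcal F_{j-1}$, and let $H_j$ be the Hellinger distance between their conditional laws. Put
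\[
S_k=\sum_{j=1}^k(a_j-b_j),\qquad U_k=3+\sum_{j=1}^k(a_j^2+b_j^2).
\]
Then for every $u>0$,
\[
\Pr\Big(\sum_jH_j^2\le u^2\ \text{ and }\ S_k>(4u+3)\sqrt{U_k}\text{ for some }k\Big)\le2K^2e^{-u^2}.
\]
\end{lemma}

We apply this lemma to two independent runs, one on each instance, with one index $j$ for each block between erasures. This is where memory matters. After an erasure, $H_j^2$ is bounded by the information collected in block $j$ alone. A rule with unrestricted memory can instead learn the sign once and use it at every later step.

Table~\ref{tab} summarizes the resulting costs.

\begin{table}[ht]
\centering
\caption{Worst-case number of trajectories spent on the weights, over regular instances.}\label{tab}
\begin{tabular}{lccc}
\toprule
Utility & Plug-in rule & Best memoryless rule & Best rule\\
\midrule
Lipschitz gradient & $\Theta(\epsilon^{-3})$ & $\tT(\epsilon^{-2})$ & $\tT(\epsilon^{-1})$\\
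$\beta$-H\"older gradient & $O(\epsilon^{-2-2/(1+\beta)})$ & $\tT(\epsilon^{-4/(1+\beta)})$ & $\tT(\epsilon^{-2/(1+\beta)})$\\
Max-min & $\Theta(\epsilon^{-4})$ & $\Theta(\epsilon^{-4})$ & $\tT(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The linearization radius of the utility determines the cost of estimating the weights, and discarding old returns squares that cost. For smooth utilities the square is $\epsilon^{-2}$, which is also the cost of ordinary reinforcement learning. This is why MLMC appears to remove the barrier there. For max-min fairness the square is $\epsilon^{-4}$, and no memoryless weight rule can lower it.

The lower bound concerns Algorithm~\ref{alg}, in the worst case over smooth parameterizations. It does not cover methods that compute weights from parameters or gradients, or that select their output using the data. We have not optimized the dependence on $M$ and $\gamma$. For smooth utilities, our bounds do not match at intermediate values of $m$.

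\appendix

\section{Proof of Lemma~\ref{lem:regret}}

Let $\Phi_k=\E_{s\sim d^{\pi^*}}\KL(\pi^*(\cdot|s)\|\pi_{\theta_k}(\cdot|s))$. Since the score is $G_2$-Lipschitz,
\[
\Phi_k-\Phi_{k+1}\ge\alpha\,(\E_{\nu^{\pi^*}}\psi_{\theta_k})^\top\widehat\Omega_kw_k-\tfrac12G_2\alpha^2\|\widehat\Omega_kw_k\|^2 .
\]
Given the history, $\widehat\Omega_k$ and $w_k$ are independent. Assumption~\ref{as:npg} and \eqref{eq:pdl} therefore give
\[
\E[\Phi_k-\Phi_{k+1}]\ge\alpha\,\E\ip{w_k}{\J^*-\J_k}-\alpha C\eapp-\tfrac12G_2D^2\alpha^2V .
\]
Sum over $k$ and divide by $\alpha K$. Each of $R_0/(\alpha K)$ and $G_2D^2\alpha V/2$ is at most $\epsilon/2$. \qed

\section{Proof of Lemma~\ref{lem:hard}}

\paragraph{The MDPs.}
Put $b=\gamma/8$, so that $t=\delta b\le b/2$, and put $\eta=\min\{t^2,\epsilon/(20C)\}$. There are two actions, $0$ and $1$, and six decision states $s_1,\dots,s_6$. The initial distribution gives mass $1-5\eta$ to $s_1$ and mass $\eta$ to each of the others. In both instances the reward at every decision state is $x_+$.

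For each vector in $\{0,1\}^M$ there is also an absorbing state, whose reward is that vector under both actions. From $(s_j,a)$ the process moves to an absorbing state whose coordinates are independent Bernoulli variables with mean vector $x_++(X(s_j,a)-x_+)/\gamma$. In $\mathcal M_\pm$ we set
\[
X(s_1,1)=x_\pm,\qquad X(s_1,0)=x_\pm\mp tv,\qquad X(s_2,1)=x_++bv,
\]
and $X(s_j,a)=x_+$ otherwise. All these vectors are within $b$ of $x_+$, so the Bernoulli means lie in $[\frac18,\frac78]$. For every policy, $(1-\gamma)\mathbf Q^\pi(s_j,a)=X(s_j,a)$.

\paragraph{Proof of (i).}
The absorbing state determines the reward sequence. Two product Bernoulli laws with means $p,p'\in[\frac18,\frac78]^M$ have relative entropy at most $\frac{64}7\|p-p'\|^2$. Across the two instances and the two actions, the vectors $X$ differ by at most $3t$ at $s_1$, by at most $b$ at $s_2$, and not at all elsewhere. By joint convexity, the relative entropy is at most
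\[
\frac{64}{7\gamma^2}\,(9t^2+\eta b^2)\le\frac{10}7\,\delta^2 .
\]

\paragraph{The policy class.}
Write $\theta=(y,z,\xi_1,\xi_2)\in\R^2\times\mathbb C^2\cong\R^6$, and let $\theta_0=(0,0,1,1)$. Fix a smooth function $\chi$ with $\chi(r)=0$ for $r\le\frac12$ and $\chi(r)=1/r$ for $r\ge1$. Define $\Psi:\R^6\to\R^6$ by
\[
\Psi(\theta)=\Big(y-\sqrt{1+|\xi_1|^2+|\xi_2|^2},\ \ z,\ \ \xi_1e^{-\mathrm i\chi(|\xi_1|)\sin z},\ \ \xi_2e^{-\mathrm i\chi(|\xi_2|)\cos z}\Big).
\]
Set $\pi_\theta(1|s_j)=\pi_j:=\varsigma(\Psi_j(\theta)-\Psi_j(\theta_0))$, where $\Psi_j$ is the $j$-th real coordinate. At absorbing states the policy is uniform. Since $\pi_{\theta_0}$ is uniform, we may take $R_0=\log2$.

The map $\Psi$ preserves $z$, $|\xi_1|$ and $|\xi_2|$. It is thus a diffeomorphism, whose inverse is obtained by changing the three minus signs to plus signs. Both maps have bounded first and second derivatives. This is clear for the square root. For the map $(\xi,a)\mapsto\xi e^{\mathrm i\chi(|\xi|)a}$ with $|a|\le1$, it follows from compactness on $|\xi|\le1$. On $|\xi|\ge1$ it follows from the expansion
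\[
\xi e^{\mathrm ia/|\xi|}=\xi+\sum_{n\ge1}\frac{(\mathrm ia)^n}{n!}\,\xi|\xi|^{-n},
\]
because $\xi|\xi|^{-n}$ and its first two derivatives are $O(n^2)$ there. Hence the score $\psi_\theta(s_j,a)=(a-\pi_j)\nabla\Psi_j$ satisfies Assumption~\ref{as:score} with absolute constants.

\paragraph{The NPG direction.}
Let $\Psi'$ be the Jacobian of $\Psi$. Let $\Lambda$ be the diagonal matrix with positive entries $(1-\gamma)\rho(s_j)\pi_j(1-\pi_j)$. For $W\in\R^M$, put $q_j=\ip W{\mathbf Q(s_j,1)-\mathbf Q(s_j,0)}$. Then $F=\Psi'^\top\Lambda\Psi'$ and $\nabla_\theta\ip W{\J^{\pi_\theta}}=\Psi'^\top\Lambda q$. Therefore
\[
\Omega(\theta)W=(\Psi')^{-1}q,\qquad q=(\pm\delta\sigma,\sigma,0,0,0,0),\qquad\sigma=\frac{b\ip Wv}{1-\gamma}.
\]
This gives $D=O(1/(1-\gamma))$. It also gives $\psi_\theta(s_j,a)^\top\Omega(\theta)W=(a-\pi_j)q_j=\ip W{\mathbf A^{\pi_\theta}(s_j,a)}$. At absorbing states the score and the advantage both vanish. So $\eapp=0$, and the instances are regular.

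\paragraph{Proof of (ii).}
Suppose that $|\xi_1|,|\xi_2|\ge1$. Differentiating $\Psi^{-1}$ in the direction $q$ shows that the step is
\[
\Delta y=\pm\delta\sigma,\qquad\Delta z=\sigma,\qquad
\Delta\xi_1=\mathrm i\sigma\cos z\,\frac{\xi_1}{|\xi_1|},\qquad
\Delta\xi_2=-\mathrm i\sigma\sin z\,\frac{\xi_2}{|\xi_2|}.
\]
Each $\Delta\xi_j$ is orthogonal to $\xi_j$. Thus neither modulus decreases, and $|\xi_1|^2+|\xi_2|^2$ grows by exactly $\sigma^2$. By induction, the logit of $\pi_{\theta_k}$ at $s_1$ is the quantity $\ell_k^\pm$ in \eqref{eq:logit}.

The vectors $X$ are within $\frac14$ of one another, so $\frac1K\sum_k\J_k$ is within $2\eta$ of $x_\pm\mp\bar p^\pm tv$. By the supergradient inequality at $x_\pm$, its utility is at most $f(x_\pm)-20\epsilon\bar p^\pm+2C\eta$. A policy that plays action $1$ at $s_1$ has utility at least $f(x_\pm)-2C\eta$. Hence
\[
\Gap\ge20\epsilon\,\E\bar p^\pm-\epsilon/5,
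\]
which exceeds $\epsilon$ when $\E\bar p^\pm\ge1/16$. \qed

\section{Proof of Lemma~\ref{lem:two}}

\paragraph{One step.}
We first show that for $a\sim P$ and $b\sim P'$, with $H=H(P,P')$,
\begin{equation}\label{eq:one}
\E e^{a-a^2}\cdot\E e^{-b-b^2}\le e^{H^2}.
\end{equation}
Write $e^{\pm x-x^2}=1-c(x)\pm o(x)$, where $c(x)=1-e^{-x^2}\cosh x$ and $o(x)=e^{-x^2}\sinh x$. Since $\cosh x\le e^{x^2/2}$,
\[
o(x)^2\le e^{-2x^2}(e^{x^2}-1)\le1-e^{-x^2}\le2(1-e^{-x^2/2})\le2c(x).
\]
Put $\Sigma=\int c\,d(P+P')$. By Cauchy--Schwarz,
\[
\int o\,d(P-P')\le H\Big(2\int o^2\,d(P+P')\Big)^{1/2}\le2H\sqrt\Sigma\le H^2+\Sigma .
\]
The two factors in \eqref{eq:one} therefore sum to at most $2+H^2$. Their product is at most $(1+H^2/2)^2\le e^{H^2}$.

\paragraph{All scales.}
For each starting index $0\le j<K$ and each $i\in\{1,\dots,2K\}$, let $\lambda=u/\sqrt{iU_j}$, which is $\mathcal F_j$-measurable. Scaling does not change Hellinger distances. By \eqref{eq:one} and conditional independence, the process
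\[
\exp\Big(\lambda(S_k-S_j)-\lambda^2(U_k-U_j)-\sum_{l=j+1}^kH_l^2\Big),\qquad k\ge j,
\]
is a supermartingale that starts at $1$. By Ville's inequality and a union bound, all these processes stay below $e^{u^2}$ with probability at least $1-2K^2e^{-u^2}$. Assume that they do, and that $\sum_lH_l^2\le u^2$.

Fix $k$, and let $j\le k$ be the first index with $2KU_j\ge U_k$. Then $i=\lceil U_k/U_j\rceil$ is at most $2K$, and $U_k\le iU_j\le2U_k$. Therefore
\[
S_k-S_j\le\lambda U_k+2u^2/\lambda\le(1+2\sqrt2)\,u\sqrt{U_k}\le4u\sqrt{U_k}.
\]
If $j=0$ we are done. Otherwise, Cauchy--Schwarz and the choice of $j$ give $S_{j-1}\le\sqrt{2KU_{j-1}}\le\sqrt{U_k}$ and $S_j-S_{j-1}\le\sqrt{2U_k}$. Adding the three bounds proves the lemma. \qed

\section{Proof of Theorems~\ref{thm:lower}--\ref{thm:plugin} and Corollary~\ref{cor}}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the instances of Lemma~\ref{lem:hard}. It suffices to show that a rule whose cost violates the claimed bound has $\E\bar p^++\E\bar p^-\ge1/8$.

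Consider a stretch of iterations that begins with an empty memory, from arbitrary parameters in the two instances. In both instances, the rule's decisions and weights are the same functions of its coins and of the rewards observed during the stretch. Since the NPG routine is exact, these data also determine the current parameter in each instance. By Lemma~\ref{lem:hard}(i), each new trajectory has conditional relative entropy at most $2\delta^2$. The chain rule and data processing give
\begin{equation}\label{eq:chain}
\KL(\text{weights in }\mathcal M_+\,\|\,\text{weights in }\mathcal M_-)\le2\delta^2\,\E_+[\text{trajectories drawn in the stretch}].
\end{equation}

\paragraph{Part (i).}
Suppose that $n\le1/(4\delta^2)$. Apply \eqref{eq:chain} to the whole run. By Pinsker's inequality, the two laws of $(\sigma_k)_k$ are within $1/2$ in total variation. Let
\[
\phi=\frac1K\sum_{k<K}\varsigma\Big(-\delta\sum_{j<k}\sigma_j\Big)\in[0,1].
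\]
By \eqref{eq:logit}, $\bar p^+\ge\phi$ and $\bar p^-\ge1-\phi$. Hence $\E\bar p^++\E\bar p^-\ge1/2$.

\paragraph{Part (ii).}
Suppose that $n\le1/(512m\delta^4)$, and put $u=1/(8\delta\sqrt m)$. The hypothesis on $K$ says that $u^2\ge3\log(2K)$. Thus $u\ge5/4$ and $2K^2e^{-u^2}\le1/4$.

Run the rule independently on the two instances, obtaining $\sigma_k^+$ and $\sigma_k^-$. Let $\mathcal F_j$ contain both histories through the $j$-th complete block of $m$ iterations. Let $a_j$ and $b_j$ be the sums of $\sigma_k^+/\sqrt m$ and $\sigma_k^-/\sqrt m$ over that block. Each block begins with an empty memory, so \eqref{eq:chain} applies conditionally on $\mathcal F_{j-1}$. It gives
\[
\E\sum_jH_j^2\le2\delta^2n\le u^2/4 .
\]
By Markov's inequality and Lemma~\ref{lem:two}, with probability at least $1/2$ we have $S_j\le(4u+3)\sqrt{U_j}$ for all $j$. Assume that this event occurs.

Fix $k$, and put $A^\pm=\sum_{i<k}(\sigma_i^\pm)^2$ and $U=3+A^++A^-$. By Cauchy--Schwarz, $U_{\lfloor k/m\rfloor}\le U$, and the unfinished block contributes at most $\sqrt{2mU}$ to $\sum_{i<k}(\sigma_i^+-\sigma_i^-)$. Hence
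\[
\delta\sum_{i<k}(\sigma_i^+-\sigma_i^-)\le\delta(4u+5)\sqrt{mU}\le8u\delta\sqrt{mU}=\sqrt U .
\]
Concavity of the square root gives $\sqrt{3+A^+}+\sqrt{3+A^-}\ge\sqrt3+\sqrt U$. By \eqref{eq:logit}, it follows that $\ell_k^++\ell_k^-\le\sqrt3$. So for every $k$,
\[
\varsigma(-\ell_k^+)+\varsigma(-\ell_k^-)\ge\varsigma(-\sqrt3/2)>1/4 .
\]
Averaging over $k$ and taking expectations gives $\E\bar p^++\E\bar p^-\ge1/8$. \qed

\subsection{Proof of Theorem~\ref{thm:fresh}}

Condition on the history before iteration $k$. Both rules have $\E w_k=\E g(\hJ_B)$; for MLMC this follows by telescoping. This mean has norm at most $C$. Since $M/B\le t^2$, inequality \eqref{eq:super} gives
\[
\Gap'\le\frac1K\sum_{k<K}\E\ip{w_k}{\J^*-\J_k}+2\epsilon .
\]
By Lemma~\ref{lem:regret}, it remains to bound the second moments and the costs.

The plug-in rule has $\|w_k\|\le C$ and cost $KB$. For MLMC, we have $\E\|\hJ_{2^q}-\hJ_{2^{q-1}}\|^2\le M2^{-q}$. Using \eqref{eq:mod} and $B\le2M/t^2$,
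\[
\E\|w_k\|^2\le2C^2+\frac{4\epsilon^2}{t^2}\sum_{q=1}^{\log_2B}\Big(2^q+\frac M{t^2}\Big)\le2C^2+\frac{12M\epsilon^2\log_2B}{t^4}.
\]
Each iteration draws at most $1+\log_2B$ trajectories in expectation, and $K=O(\epsilon^{-2}+t^{-4}\log B)$. \qed

\subsection{Proof of Theorem~\ref{thm:memory}}

\paragraph{Smoothing.}
The function $\tilde f$ is concave and $C$-Lipschitz, and \eqref{eq:mod} gives $f-2\epsilon\le\tilde f\le f$. With $\tau=t/\sqrt M$, Gaussian integration by parts gives
\[
\nabla^2\tilde f(x)=\tau^{-1}\,\E\big[(g(x+\tau Z)-g(x))Z^\top\big].
\]
By Cauchy--Schwarz and \eqref{eq:mod}, its operator norm is at most $\tilde L=2\sqrt M\epsilon/t^2$.

Let $T_z(x)=\tilde f(z)+\ip{\nabla\tilde f(z)}{x-z}$ be the tangent plane at $z$, so that $T_z\ge\tilde f$. For $x$ and $z$ in the cube, $\|\nabla_zT_z(x)\|\le\tilde L\sqrt M$. Let $\tilde x$ maximize $\tilde f$ over $\mathcal K$.

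\paragraph{Following the leader.}
Fix a block, and number its iterations $1,\dots,m$. Put $\lambda=N/m$. Let $\mathcal R_k$ be the multiset of samples drawn at iteration $k$, and let $n_k$ be the number drawn in the block up to and including that iteration. Since $T_{z_k}$ is affine,
\[
n_k\tilde f(z_k)=n_{k-1}T_{z_k}(z_{k-1})+\sum_{R\in\mathcal R_k}T_{z_k}(R)\ge n_{k-1}\tilde f(z_{k-1})+\sum_{R\in\mathcal R_k}T_{z_k}(R).
\]
Let $R'$ be one more independent sample from $\pi_{\theta_k}$, and put $z_k'=(n_kz_k+R')/(n_k+1)$. Then $\|z_k'-z_k\|\le\sqrt M/(n_k+1)$. The size-biasing identity for the Poisson law gives
\[
\E\sum_{R\in\mathcal R_k}T_{z_k}(R)=\lambda\,\E T_{z_k'}(R')\ge\lambda\,\E T_{z_k}(\J_k)-\lambda\tilde LM\,\E\frac1{n_k+1}.
\]
Here $\E(n_k+1)^{-1}\le1/(k\lambda)$, and $T_{z_k}(\J_k)\ge\tilde f(\J^*)-\ip{w_k}{\J^*-\J_k}$. Put $\mathrm{Reg}=\frac1m\sum_k\E\ip{w_k}{\J^*-\J_k}$. Summing over the block,
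\begin{equation}\label{eq:ftl}
\E[n_m\tilde f(z_m)]\ge N\big(\tilde f(\J^*)-\mathrm{Reg}\big)-\tilde LM(1+\log m).
\end{equation}

\paragraph{From samples to returns.}
Let $\bar\J=\frac1m\sum_k\J_k\in\mathcal K$, and put $\Gamma=\tilde f(\tilde x)-\tilde f(\bar\J)$ and $\Delta=\nabla\tilde f(\bar\J)-\nabla\tilde f(\tilde x)$. Concavity and $\tilde L$-smoothness on $\R^M$ give $\tilde f(\bar\J)\le T_{\tilde x}(\bar\J)-\|\Delta\|^2/(2\tilde L)$. Optimality of $\tilde x$ gives $T_{\tilde x}(\bar\J)\le\tilde f(\tilde x)$. Hence $\|\Delta\|^2\le2\tilde L\Gamma$.

For an affine function $h$, define
\[
\mathcal L(h)=\sum_k\Big(\sum_{R\in\mathcal R_k}h(R)-\lambda h(\J_k)\Big).
\]
For deterministic $h$ this is a sum of martingale differences. So $\E\mathcal L(h)=0$ and $\E\|\mathcal L(h)\|^2\le N\sup_{[0,1]^M}\|h\|^2$. In particular, $Y=\sqrt M|\mathcal L(1)|+\|\mathcal L(x\mapsto x-\tilde x)\|$ satisfies $\E Y^2\le4MN$.

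We have $T_{\bar\J}(x)-T_{\tilde x}(x)=a+\ip\Delta{x-\tilde x}$, where concavity gives $0\le a\le\ip\Delta{\tilde x-\bar\J}\le\sqrt M\|\Delta\|$. Therefore
\begin{align*}
n_m\tilde f(z_m)\le n_mT_{\bar\J}(z_m)&=N\tilde f(\bar\J)+\mathcal L(T_{\bar\J})
\le N\tilde f(\bar\J)+\mathcal L(T_{\tilde x})+\|\Delta\|Y\\
&\le N\tilde f(\tilde x)-\tfrac12N\Gamma+\mathcal L(T_{\tilde x})+\tilde LY^2/N .
\end{align*}
Take expectations and compare with \eqref{eq:ftl}. Since $\tilde f(\tilde x)\le f(\J^*)\le\tilde f(\J^*)+2\epsilon$,
\[
\tfrac12\E\Gamma\le2\epsilon+\mathrm{Reg}+\tilde LM(5+\log m)/N=4\epsilon+\mathrm{Reg}.
\]
Hence $f(\J^*)-\E f(\bar\J)\le\E\Gamma+2\epsilon\le10\epsilon+2\,\mathrm{Reg}$. Average over the blocks, use the concavity of $f$, and apply Lemma~\ref{lem:regret} with $V=C^2$. \qed

\subsection{Proof of Corollary~\ref{cor}}

\paragraph{Part (i).}
Write $\varphi=\varphi_{\R^M}$ and $t_f=t_f(\epsilon)$. Shifts and tilts do not change $\varphi$. Since $f$ is not affine, $0<\varphi(1)\le\lceil1/t\rceil\varphi(t)$ for all $t>0$. It follows that $\epsilon/(2C)\le t_f=O(\sqrt\epsilon)$, and so $\epsilon^{-2}=O(t_f^{-4})$. The upper bounds follow from Theorems~\ref{thm:fresh}(ii) and~\ref{thm:memory}, applied with accuracy $\epsilon/12$ and $t=t_f/24$.

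For the lower bounds, take $t=80t_f$. Then $t\varphi(t)\ge40\cdot2t_f\varphi(2t_f)>40\epsilon$. So there are points $x_\pm$ within distance $t$ whose supergradients satisfy $\|g_+-g_-\|\ge40\epsilon/t$. Shift $x_+$ to the center of the cube and tilt by $-(g_++g_-)/2$. The resulting utility has an $(\epsilon,t)$-reversal, with $v$ in the direction of $g_+-g_-$. Since $\delta^2\log(2K)\to0$, both parts of Theorem~\ref{thm:lower} apply.

\paragraph{Part (ii).}
The upper bounds follow in the same way, with $t$ of order $\epsilon^{1/(1+\beta)}$. For the lower bounds, take
\[
f(x)=\tfrac12(x_1+x_2)-\tfrac14|x_1-x_2|^{1+\beta},
\]
with the power continued along its tangent for $|x_1-x_2|\ge1$. This utility is monotone. With $v=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and $x_\pm=\frac12\mathbf 1\mp\frac t2v$, we have $\pm\ip{\nabla f(x_\pm)}v\ge t^\beta/4$. This is a reversal for $t=(80\epsilon)^{1/(1+\beta)}$.

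\paragraph{Part (iii).}
The upper bounds are Theorems~\ref{thm:fresh}(i) and~\ref{thm:memory} with $t$ of order $\epsilon$, using a single block when $m>K(C^2)$. A reversal is given by $x_\pm=\frac12\mathbf 1$, $g_+=\mathbf e_1$, $g_-=\mathbf e_2$, the same $v$, and $t=20\sqrt2\,\epsilon$. If $192m\delta^2\log(2K)\le1$, both parts of Theorem~\ref{thm:lower} apply. Otherwise $\epsilon^{-4}/m=\tO(\epsilon^{-2})$, and part (i) of that theorem suffices. \qed

\subsection{Proof of Theorem~\ref{thm:plugin}}

\paragraph{Part (i).}
The upper bound is Theorem~\ref{thm:fresh}(i) with $t$ of order $\sqrt{\epsilon/L}$. For the lower bound, let $f$ agree near the cube with the concave function
\[
f(x)=x_3-\frac{(x_1-1/2)^2}{1+x_2}.
\]

We first bound $K$. Take the instance $\mathcal M_+$ with $x_+=\frac12\mathbf 1$, $v=g_+=\mathbf e_3$ and $t=20\epsilon$. If $K\le\delta^{-2}$, then Cauchy--Schwarz in \eqref{eq:logit} gives $\ell_k^+\le\sqrt3$ for all $k$. Since $\varsigma(-\sqrt3)>1/16$, Lemma~\ref{lem:hard} gives $\Gap>\epsilon$. So $K=\Omega(\epsilon^{-2})$.

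We next bound $B$. Take two equally likely absorbing states $s\in\{0,1\}$, actions $a\in\{0,1\}$, and reward $\mathbf r(s,a)=(s,\,1-a,\,a/(32B))$. Let $\pi_\theta(1|s)=\varsigma(\theta)$ with $\theta_0=0$, and use the exact routine. This instance is regular, and $\Omega(\theta)w=w_3/(32B)-w_2$. Every policy has $J_1=1/2$, so its utility is $J_3$.

Let $\widehat J_1$ be the first coordinate of the batch mean at iteration $k$, and put $Y_k=4B(\widehat J_1-\frac12)^2$. The $Y_k$ are i.i.d., with mean $1$ and second moment at most $3$. The plug-in weights satisfy $w_3=1$ and $w_2\ge Y_k/(16B)$. Therefore
\[
\theta_k\le\frac\alpha{16B}\sum_{j<k}\Big(\frac12-Y_j\Big).
\]
The Paley--Zygmund inequality, applied to the average of the $Y_j$, gives $\Pr(\theta_k\le0)\ge1/12$. Hence $\Gap\ge\frac1{32B}\cdot\frac12\cdot\frac1{12}$, which forces $B\ge1/(768\epsilon)$.

\paragraph{Part (ii).}
We adapt the improvement argument for softmax NPG in \cite{aklm}. Write $\pi_k=\pi_{\theta_k}$, and let $\hJ$ be the batch mean at iteration $k$. The update is $\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\alpha\hat q_k(s,a)}$. Given $w_k$ and the history, $\hat q_k$ is an unbiased rollout estimate of $q_k=\ip{w_k}{\mathbf Q^{\pi_k}}$. The rollout estimates are bounded, so $O(1/\epsilon)$ of them per pair ensure that $\zeta_k=\|\hat q_k-q_k\|_\infty$ has $\E\zeta_k^2\le\epsilon/\alpha$.

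Put
\[
p_k(s)=\ip{\hat q_k(s,\cdot)}{\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)},\qquad P_k=\E_{s\sim d^{\pi_{k+1}}}p_k(s).
\]
At each state, the form of the update and Pinsker's inequality give
\begin{gather}
\alpha p_k=\KL(\pi_{k+1}\|\pi_k)+\KL(\pi_k\|\pi_{k+1})\ge\|\pi_{k+1}-\pi_k\|_1^2,\label{eq:s1}\\
\alpha\ip{\hat q_k}{\pi^*-\pi_k}\le\KL(\pi^*\|\pi_k)-\KL(\pi^*\|\pi_{k+1})+\alpha p_k .\label{eq:s2}
\end{gather}
Average \eqref{eq:s2} under $d^{\pi^*}\le\kappa\,d^{\pi_{k+1}}$, take expectations, and sum over $k$. Together with \eqref{eq:pdl}, and \eqref{eq:super} for $t=\sqrt{\epsilon/L}$, this gives
\begin{equation}\label{eq:s3}
\Gap'\le2\epsilon+\frac{\log|\mathcal A|}{\alpha K}+\frac\kappa K\sum_{k<K}\E P_k .
\end{equation}

It remains to bound the last sum. By \eqref{eq:pdl} and \eqref{eq:s1},
\begin{gather*}
L\|\J_{k+1}-\J_k\|^2\le\frac{LM\alpha P_k}{(1-\gamma)^2}=\frac{P_k}4,\\
\ip{w_k}{\J_{k+1}-\J_k}\ge P_k-\zeta_k\sqrt{\alpha P_k}\ge\frac34P_k-\alpha\zeta_k^2 .
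\end{gather*}
Expand $f$ around $\hJ$, using concavity at $\J_k$ and smoothness at $\J_{k+1}$:
\[
f(\J_{k+1})-f(\J_k)\ge\ip{w_k}{\J_{k+1}-\J_k}-\frac L2\|\J_{k+1}-\hJ\|^2\ge\frac{P_k}2-\alpha\zeta_k^2-L\|\J_k-\hJ\|^2 .
\]
Each of the last two terms has mean at most $\epsilon$, and $f$ varies by at most $C\sqrt M$ on the cube. Hence $\sum_k\E P_k\le2C\sqrt M+4K\epsilon$. Substituting this into \eqref{eq:s3} completes the proof. \qed

\end{document}
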